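\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\MCP}{\mathrm{MCP}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pt}[1]{\medskip\noindent\textbf{#1}\par\smallskip\noindent}
\def\rf{\par\smallskip\noindent\hangindent\parindent}

\begin{document}

\begin{center}
{\Large\bf The exact least favourable direction and the effect of correlation
for confidence intervals in regression after a preliminary F test}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

\noindent In a normal linear regression with unknown error variance, an F test of
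$\tau=0$, where $\tau$ has dimension $s\ge2$, selects one of two models. The usual
$1-\alpha$ interval for a linear parameter $\theta$ is then reported from the selected
model. Kabaila and Farchione expressed the coverage probability of this naive interval
through integrals of dimension at most four. They found its minimum by a numerical
search over two parameters, and observed in an example that the minimum falls as the
multiple correlation $\rho$ between the estimators of $\theta$ and $\tau$ grows. We prove
that, for $\rho>0$, the minimum is attained only when $\tau$ is a scalar multiple of the
covariance vector of these estimators. It is therefore the minimum, over one real
variable, of a formula containing one double integral and one series. We also prove
that the minimum is strictly decreasing in $\rho$, and we find both ends of its range.
These are exact finite sample results. They hold for every $s\ge2$, every number of
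residual degrees of freedom, every confidence level and every size of the F test. In the
analysis of covariance they identify the departure from parallelism that does the most
harm.

\bigskip
\noindent{\sl Keywords:} analysis of covariance, least favourable direction,
log-concavity, minimum coverage probability, preliminary F test.

\section{Introduction}

Let $Y=X\beta+\varepsilon$, where the $n\times p$ design matrix $X$ has rank $p<n$ and
$\varepsilon\sim N(0,\sigma^2I_n)$. Both $\beta$ and $\sigma^2$ are unknown. A confidence
interval is wanted for $\theta=a^T\beta$. Before it is computed, the restriction
$\tau=C^T\beta-t=0$ is examined with an F test. Here $t$ is a known vector and $C$ is a
known $p\times s$ matrix of rank $s$ whose column space does not contain $a$. The
\emph{naive} interval is the standard $1-\alpha$ interval from the restricted model if
the test accepts, and from the full model if it rejects. Its minimum coverage
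probability can be much smaller than $1-\alpha$.

The coverage probability for $s=1$ is given by Kabaila and Giri (2009, Theorem 3). We
take $s\ge2$, for which the closest earlier work is Kabaila and Farchione (2010, 2012).
Their Theorem 1 writes the coverage probability as a double integral plus a triple
($s=2$) or quadruple ($s\ge3$) integral. It shows that only two unknown quantities
matter: the length of a standardized version $\gamma$ of $\tau$, and the cosine $\psi$ of
the angle between $\gamma$ and a known vector $b$. Their Corollary 1 states that, for
given degrees of freedom and levels, the minimum coverage is a function of
$\rho=\|b\|$. That this function decreases is seen in a graph computed for one example.
Kabaila and Kuveke (2017) obtain a large sample analogue for general regression models,
with at most a triple integral. They prove that it is even in $\psi$, and search
numerically over $\|\gamma\|$ and $\psi\in[0,1]$.

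In Section 3 we carry out the minimization over $\psi$ exactly, for the F test in finite
samples: the minimum occurs only at $\psi=\pm1$ or $\gamma=0$. We prove that the minimum
coverage is strictly decreasing in $\rho$, and we give its best possible upper and lower
bounds over all designs. We also replace the quadruple integral by a double integral.
Section 2 sets out the notation, and Section 4 applies the results to the test of
parallelism in the analysis of covariance.

\section{Description of the naive confidence interval}

We follow the notation of Kabaila and Farchione (2010). Put $m=n-p$. Let $\hat\beta$ be
the least squares estimator and $\hat\Sigma^2$ the residual mean square. Put
$\hat\Theta=a^T\hat\beta$, $\hat\tau=C^T\hat\beta-t$ and
\[
v_{11}=a^T(X^TX)^{-1}a,\qquad v_{21}=C^T(X^TX)^{-1}a,\qquad V_{22}=C^T(X^TX)^{-1}C .
\]
Thus $\sigma^2v_{21}$ is the covariance of $\hat\tau$ and $\hat\Theta$. The test rejects
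when $F=\hat\tau^TV_{22}^{-1}\hat\tau/(s\hat\Sigma^2)$ exceeds a given $\ell>0$. Write
$t(m)$ for the $1-\alpha/2$ quantile of the $t_m$ distribution. If $F>\ell$, the naive
interval is
\[
I=\big[\hat\Theta\pm t(m)\sqrt{v_{11}}\,\hat\Sigma\big].
\]
If $F\le\ell$, it is
\[
J=\bigg[\hat\Theta-v_{21}^TV_{22}^{-1}\hat\tau\ \pm\ t(m+s)
\sqrt{\frac{m\hat\Sigma^2+\hat\tau^TV_{22}^{-1}\hat\tau}{m+s}}
\sqrt{v_{11}-v_{21}^TV_{22}^{-1}v_{21}}\,\bigg].
\]

\section{The minimum coverage probability of the naive confidence interval}

Let $b=v_{11}^{-1/2}V_{22}^{-1/2}v_{21}$, $\rho=\|b\|$ and
$\gamma=V_{22}^{-1/2}\tau/\sigma$. Since $a$ is outside the column space of $C$, we have
$0\le\rho<1$. Define
\[
\kappa=\frac{\rho}{\sqrt{1-\rho^2}},\qquad g=\frac{b^T\gamma}{\rho},\qquad
\lambda=\|\gamma\|^2-g^2 .
\]
When $\rho=0$, any unit vector may be used in place of $b/\rho$. For $\rho>0$ we have
$g=\psi\|\gamma\|$, and $\lambda=0$ if and only if $\tau$ is a scalar multiple of
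$v_{21}$.

Let $\phi$ and $\Phi$ be the $N(0,1)$ density and distribution function, and let $f_W$ be
the density of $W=\hat\Sigma/\sigma$. Let $F_0$ be the distribution function of
$\chi^2_{s-1}(\lambda)$, the chi squared distribution with noncentrality $\lambda$. Let
$t_\nu(\delta)$ denote a noncentral $t$ variable, and put
$p_i(\lambda)=e^{-\lambda/2}(\lambda/2)^i/i!$. Define
\begin{align*}
T_I&=\int_0^\infty\!\!\int_{-w\sqrt{s\ell}}^{w\sqrt{s\ell}}
\bigg\{\Phi\bigg(\frac{t(m)w-\rho(h-g)}{\sqrt{1-\rho^2}}\bigg)
-\Phi\bigg(\frac{-t(m)w-\rho(h-g)}{\sqrt{1-\rho^2}}\bigg)\bigg\}\\
&\hspace{5cm}\times F_0(s\ell w^2-h^2)\,\phi(h-g)\,f_W(w)\,dh\,dw,\\
T_J&=\sum_{i\ge0}p_i(g^2+\lambda)\,
P\Big(\mathrm{Beta}\big(\tfrac s2+i,\tfrac m2\big)\le\tfrac{s\ell}{m+s\ell}\Big)\,
P\Big(|t_{m+s+2i}(\kappa g)|\le t(m+s)\sqrt{\tfrac{m+s+2i}{m+s}}\Big).
\end{align*}
Finally, let $Z_0,\dots,Z_s$ be $N(0,1)$ variables, independent of each other and of $W$.
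Let $\mathcal E$ be the event $Z_1^2+\dots+Z_s^2>s\ell W^2$, so that
$\tilde\alpha=P(\mathcal E)$ is the size of the F test. Put
\[
P_0=(1-\alpha)(1-\tilde\alpha)+P\big(|Z_0|\le t(m)W,\ \mathcal E\big),\qquad
P_1=P\big(|Z_1|\le t(m)W,\ \mathcal E\big).
\]
Our main result is as follows.

\begin{theorem}
Fix $s\ge2$, $m\ge1$, $\ell>0$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] The naive interval has coverage probability
$\mathrm{CP}(g,\lambda)=1-\alpha-T_I+T_J$. This is even in $g$ and attains its minimum,
which we denote by $\MCP(\rho)$.
\item[(b)] If $0<\rho<1$, every minimizer has $\lambda=0$. That is, the minimum is
attained only at scalar multiples $\tau$ of $C^T(X^TX)^{-1}a$, and
\[
\MCP(\rho)=\min_{g\ge0}\mathrm{CP}(g,0).
\]
If $\rho=0$, the minimum is attained at $\tau=0$.
\item[(c)] The function $\MCP$ is continuous and strictly decreasing on $[0,1)$, with
\[
\MCP(0)=P_0<1-\alpha,\qquad \lim_{\rho\uparrow1}\MCP(\rho)=P_1 .
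\]
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix A. Part (a) is elementary; the substance of the
theorem lies in (b) and (c).

Two features make the minimum simple to compute. First, $F_0$ is a central chi squared
distribution function when $\lambda=0$. Second, the search over $g$ is confined to a
known bounded interval, because a minimizer must satisfy
$P(F\le\ell)\ge1-\alpha-P_0>0$. Part (c) has the following immediate consequence.

\begin{corollary}
For all $a$, $C$ and $X$ with the given $s$ and $m$, the minimum coverage probability
lies in $(P_1,P_0]$, and no smaller set contains its values for all $\rho\in[0,1)$. For
each $P\in(P_1,P_0]$ there is a unique $\rho_P$ such that the minimum coverage
probability is at least $P$ if and only if $\rho\le\rho_P$.
\end{corollary}

\noindent Note that $P_1<\tilde\alpha$. So for $\rho$ close to $1$ the minimum coverage
is below the size of the preliminary test.

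\section{Application to the analysis of covariance}

Suppose that unit $j$ under treatment $i$ has covariate value $x_{ij}$ and expected
response $\mu_i+\tilde\beta_i(x_{ij}-\bar x_{\cdot\cdot})$. The preliminary test is of
equality of the slopes $\tilde\beta_i$. Let $\theta$ be the expected response under
treatment 1 minus that under treatment 2, at covariate value $x^*$, and put
$S_i=\sum_j(x_{ij}-\bar x_{i\cdot})^2$. The covariances of the estimated slopes with
$\hat\Theta$ are $\sigma^2$ times the entries of
\[
\Big(\frac{x^*-\bar x_{1\cdot}}{S_1},\ -\frac{x^*-\bar x_{2\cdot}}{S_2},\
0,\dots,0\Big).
\]
If this vector is nonzero, Theorem 1(b) shows that every least favourable vector of slopes
is a common slope plus a multiple of it. In particular, the treatments that do not enter
$\theta$ have equal slopes in the worst case, however many of them there are.

Kabaila and Farchione (2010, Section 4) analyse weight gain data with four treatments and
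three units per treatment, taking $\alpha=\tilde\alpha=0.05$. Here $m=4$, $s=3$ and
$\ell=6.5914$. (Their text lists $s=4$, but their matrix $C$ has three columns and their
$\ell$ is the $0.95$ quantile of $F_{3,4}$.) Integrating the three-dimensional $t$
density gives
\[
P_1=\tfrac34\,t(4)\,(1+3\ell/4)^{-5/2}=0.024,
\]
and numerical integration gives $P_0=0.938$. Thus the minimum coverage falls strictly
from $0.938$ towards $0.024$ as $\rho$ increases. They report the value $0.0846$ at
$\rho=0.96869$. By Theorem 1(c), any contrast with a larger $\rho$ does strictly worse.

\section{Discussion}

Kabaila and Leeb (2006) and Kabaila and Giri (2009) give upper bounds on the minimum
coverage after variable selection. For a single F test, Theorem 1 shows that one line in
the parameter space gives the exact minimum. We do not claim that the minimizing value of
$|g|$ is unique.

The main difficulty comes from estimating $\sigma$. It makes the acceptance region a cone
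and makes the width of $J$ depend on the test statistic. Our proof therefore uses more
than stationarity at a minimizer. It uses the Hessian when $\rho$ is small, and global
minimality in $\lambda$ when $\rho$ is large. In both cases the pointwise sign comparisons
are modelled on the Neyman--Pearson argument for the optimality of the $t$ test.

For $\rho>0$, the proof of (b) uses the particular values $t(m)$ and $t(m+s)$ only to show
that the minimum is attained. If they are replaced by any positive constants, the infimum
of the coverage over all $\tau$ still equals its infimum over the same line. Enlarged
constants that restore coverage $1-\alpha$ can therefore be calibrated on that line.

\section*{Appendix A: Proof of Theorem 1}

We use two standard results. Pr\'ekopa's (1973) theorem states that integrating a jointly
log-concave function over some of its arguments gives a log-concave function of the
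others. Chebyshev's inequality states that two nondecreasing functions of a real random
variable have nonnegative covariance. The covariance is positive if one function is
strictly increasing and the other is not almost surely constant. The letter $K$ denotes a
positive factor whose value is irrelevant. The proof has six parts, and two lemmas are
proved in Appendix B.

\pt{Part 1: canonical form and proof of (a)}
As in Kabaila and Farchione (2010, Appendix A), let
$G=(\hat\Theta-\theta)/(\sigma\sqrt{v_{11}})$ and
$\tilde H=V_{22}^{-1/2}\hat\tau/\sigma$. These are jointly normal, with $G\sim N(0,1)$,
$\tilde H\sim N(\gamma,I_s)$ and covariance $b$, and they are independent of $W$. Put
\[
H=b^T\tilde H/\rho,\quad Q=\|\tilde H\|^2-H^2,\quad V=mW^2,\quad
Z=(\rho H-G)/\sqrt{1-\rho^2}.
\]
Then $Z\sim N(\delta,1)$ with $\delta=\kappa g$, $H\sim N(g,1)$,
$Q\sim\chi^2_{s-1}(\lambda)$ and $V\sim\chi^2_m$, all independently. Define
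$R^2=H^2+Q+V$, $r^2=Z^2+R^2$ and
\[
k=\frac{s\ell}{m},\qquad c=\frac{t(m+s)}{\sqrt{m+s}},\qquad
c_1=t(m)\sqrt{\frac{1+\kappa^2}{m}},\qquad x_0=\frac{c}{\sqrt{1+c^2}} .
\]
The events $F\le\ell$, $\theta\in I$ and $\theta\in J$ are, respectively,
\[
\cA=\{H^2+Q\le kV\},\quad \cI=\{|Z-\kappa H|\le c_1\sqrt V\},\quad
\cJ=\{|Z|\le cR\}=\{|Z|\le x_0r\}.
\]
Since $P(\cI)=1-\alpha$, the coverage probability is $1-\alpha-D$, where
\[
D=P(\cA\cap\cI)-P(\cA\cap\cJ).
\]
Conditioning on $(H,W)$ gives $P(\cA\cap\cI)=T_I$. The variable $H^2+Q$ is a mixture of
$\chi^2_{s+2i}$ variables with weights $p_i(g^2+\lambda)$. Given $i$, the beta variable
$(H^2+Q)/R^2$ is independent of $R^2\sim\chi^2_{m+s+2i}$. This gives
$P(\cA\cap\cJ)=T_J$. Changing the signs of $Z$ and $H$ shows that $D$ is even in $g$.

At $\gamma=0$ we have $T_J=(1-\alpha)P(\cA)$. Also, both $P(\cI\mid H,V)$ and
$P(\cA\mid H,V)$ are then nonincreasing in $|H|$, and their expectations given $V$ are
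strictly increasing in $V$. Chebyshev's inequality, applied in $|H|$ and then in $V$, gives
$T_I>(1-\alpha)P(\cA)$. So $D>0$ at $\gamma=0$. Now $D$ is continuous in
$(\rho,g,\lambda)$, and $|D|\le P(\cA)\to0$ as $\|\gamma\|\to\infty$, uniformly in $\rho$.
Hence $D$ attains its maximum, and $\MCP$ is continuous and less than $1-\alpha$ on
$[0,1)$.

\pt{Part 2: derivatives of the coverage probability}
In Parts 2--5 we assume $\rho>0$. We regard $T_I=P(\cA\cap\cI)$ and $T_J=P(\cA\cap\cJ)$ as
smooth functions of three free variables $(\delta,g,\lambda)$. The regression model is the
surface $\delta=\kappa g$. A prime always denotes $\partial_\delta$. Put
\[
\Delta=-2\partial_\lambda,\qquad \cR=\partial_g+\kappa\partial_\delta+g\Delta .
\]
The operators $\partial_\delta$, $\Delta$ and $\cR$ commute, and $\Delta$ and $\cR$ are
tangent to the surface.

Let $f_j$ and $F_j$ be the density and distribution function of
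$\chi^2_{s-1+2j}(\lambda)$, both zero on the negative half-line. Let $E_1$ denote
expectation when $Q$ has density $f_1$. The Poisson mixture representation gives
\begin{equation}\label{f}
\Delta f_j=f_j-f_{j+1}=2\,df_{j+1}/dq .
\end{equation}
In particular, $T_J^+=(1-\Delta)T_J$ is $T_J$ computed under $E_1$.

Define measures $\mu_j$ on the boundary of $\cA$, and $\omega$ on the boundary of $\cJ$, by
their integrals of functions $h(Z,H,Q,V)$:
\begin{align*}
\mu_j[h]&=2E\big\{h(Z,H,kV-H^2,V)\,f_j(kV-H^2)\big\}\qquad(j=0,1,2),\\
\omega[h]&=E_1\Big\{\one_{\cA}\,\frac cR\sum_{\pm}h(\pm cR,H,Q,V)\,
\phi(\pm cR-\delta)\Big\}.
\end{align*}
Put
\[
\chi=\one_{\cI}-\one_{\cJ},\qquad \nu=\chi\mu_1+\omega,\qquad U_j=\mu_j(\cI),\qquad
B=\Delta D .
\]
By \eqref{f} and integration by parts in $Q$, we have $\Delta T_I=U_1$,
$\Delta U_1=U_1-U_2$ and $\Delta T_J=\mu_1(\cJ)-\omega[1]$. Hence $B=\nu[1]$.
Differentiating $\Phi(cR-\delta)-\Phi(-cR-\delta)$ gives
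\begin{equation}\label{TJ}
T_J'<0\ \text{ for }\delta>0,\qquad (T_J^+)'=-\omega[Z]/c^2,\qquad
(T_J^+)''+\delta(T_J^+)'=-\omega[R^2]<0 .
\end{equation}

Let $P_I=P(\cI\mid H,V)$. This is a smooth function of $(\delta-\kappa H,V)$, and
$T_I=E\{P_IF_0(kV-H^2)\}$. Therefore
\begin{equation}\label{TI}
(\partial_g+\kappa\partial_\delta)T_I=E\{P_I\,\partial_HF_0(kV-H^2)\}
=-\mu_0[H\one_{\cI}]=\kappa U_1'-gU_1 .
\end{equation}
For the last equality, use $F_0=F_1+2f_1$ to write
$\partial_HF_0=-2Hf_1+2\partial_Hf_1$, each function being evaluated at $kV-H^2$. Then
integrate the second term by parts in $H$, using $\partial_HP_I=-\kappa P_I'$.

Equation \eqref{TI} says that $\cR T_I=\kappa U_1'$. Since $T_J$ depends on $(g,\lambda)$
only through $g^2+\lambda$, we also have $\cR T_J=\kappa T_J'$. Consequently
\begin{align}
\cR D&=\kappa(U_1-T_J)'=\kappa(B-T_J^+)',\label{RD}\\
\cR B&=\kappa(B-U_2)',\qquad \cR^2D=\kappa^2(B-U_2-T_J^+)''.\label{RRD}
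\end{align}

We also need $\mu_1$ and $\omega$ in polar coordinates. Write
$\mu_1=\sum_ip_i(\lambda)\mu^{(i)}$, where $\mu^{(i)}$ is defined with
$Q\sim\chi^2_{s+1+2i}$. Decompose $\omega$ and $\nu$ in the same way. Then
$B=\sum_ip_i(\lambda)B_i$, where $B_i=\nu^{(i)}[1]$. The $B_i$ are bounded, since each is
the difference of two values of $D$ with different degrees of freedom.

Fix $i$, and put $N=N_i=m+s+1+2i$ and
\[
x=Z/r,\qquad y=H/r,\qquad w=1-x^2-y^2,\qquad \eta=Q/(Q+V).
\]
The variable $\eta$ is independent of $(r,x,y)$. Let $\Psi$ be its distribution function,
that of $\mathrm{Beta}((s+1)/2+i,\,m/2)$. The density of $(r,x,y)$ is $r^2e(r,x,y)$, where
\[
e(r,x,y)=K_i\,e^{-(\delta^2+g^2)/2}\,r^{N-1}e^{-r^2/2+r(\delta x+gy)}\,w^{N/2-1}
\]
and $K_i$ does not depend on $(\delta,g,\lambda)$. We have
\[
H^2+Q-kV=(1+k)r^2w(\eta-\eta_0),\qquad \eta_0(x,y)=1-\frac{1-x^2}{(1+k)w}.
\]
Also, $|Z|-cR=r(|x|-c\sqrt{1-x^2})$ has $x$-derivative $r(1+c^2)$ at $x=x_0$. Changing
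variables gives
\begin{equation}\label{polar}
d\mu^{(i)}=e\,M\,dr\,dx\,dy,\qquad
d\omega^{(i)}=x_0\,e\,A\,dr\,dy\quad\text{on }x=\pm x_0,
\end{equation}
where
\[
A(x,y)=\Psi(\eta_0),\qquad M(x,y)=\frac{2}{(1+k)w}\,\frac{d\Psi}{d\eta}(\eta_0).
\]
The function $\chi$ does not depend on $r$. Integration by parts in $r$ therefore gives
$\nu^{(i)}[r^2]=N_iB_i+\nu^{(i)}[\delta Z+gH]$. Summing over $i$,
\begin{equation}\label{scale}
\nu[r^2]=\big(N_0+\delta^2+g^2+\lambda+\delta\partial_\delta+g\partial_g
+2\lambda\partial_\lambda\big)B .
\end{equation}

The properties of $U_j$ that we need are collected in the following lemma.

\begin{lemma}
Let $g\ge0$, $\lambda\ge0$ and $j\in\{1,2\}$. At $\delta=\kappa g$ the following hold.
\begin{enumerate}
\item[(i)] $\mu_0[H\one_{\cI}]\ge0$. If $g>0$, then $U_j'+\delta U_j>0$.
\item[(ii)] $U_j''\le(U_j')^2/U_j$. If $g=0$, then $U_j''<0$.
\item[(iii)] If $g>0$, $\lambda>0$ and $U_1'\le0$, then $U_2'\le0$.
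\end{enumerate}
\end{lemma}

Suppose now, contrary to (b), that $D$ has a global maximum on the surface at a point with
$\lambda>0$. We may take $g\ge0$. At this point
\begin{equation}\label{stat}
B=0,\qquad \cR D=0 .
\end{equation}
Parts 3 and 4 obtain a contradiction in two cases that together cover all possibilities.

\pt{Part 3: proof of (b) when $\kappa\le c$ or $g=0$}
The function $Z^2-x_0^2r^2$ vanishes on the support of $\omega$. It is nonpositive on
$\cJ$, where $\chi\le0$, and positive off $\cJ$, where $\chi\ge0$. Hence
\begin{equation}\label{NP}
\nu[Z^2-x_0^2r^2]\ge0 .
\end{equation}
We evaluate the left-hand side using \eqref{stat}. Since $B=0$, we have
$\nu[Z^2]=B''+2\delta B'$, and \eqref{scale} becomes
\[
\nu[r^2]=g\,\cR B-(g^2+\lambda)\Delta B .
\]
By \eqref{RD} and \eqref{RRD},
\[
B''=\kappa^{-2}\cR^2D+(U_2+T_J^+)'',\qquad B'=\kappa^{-1}\cR B+U_2',\qquad
B'=(T_J^+)'.
\]
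Use each of the two expressions for $B'$ once in $2\delta B'$. This gives
\begin{align}
\nu[Z^2-x_0^2r^2]={}&\big\{\kappa^{-2}\cR^2D+(1-x_0^2)\,g\,\cR\Delta D
+x_0^2(g^2+\lambda)\Delta^2D\big\}\notag\\
&+\{U_2''+\delta U_2'\}+\{(T_J^+)''+\delta(T_J^+)'\}.\label{key}
\end{align}

At an interior maximum, $\cR^2D$, $\cR\Delta D$ and $\Delta^2D$ are the entries of a
negative semidefinite $2\times2$ matrix. The first term in braces is the trace of its
product with
\[
\begin{pmatrix}\kappa^{-2}&(1-x_0^2)g/2\\ (1-x_0^2)g/2&x_0^2(g^2+\lambda)\end{pmatrix}.
\]
This matrix is positive semidefinite if $g=0$. It is also positive semidefinite if
$\kappa\le c$, because then $\kappa(1-x_0^2)\le c/(1+c^2)\le x_0$. So the first term in
braces is nonpositive.

If $g=0$, the second term is negative by Lemma 1(ii). If $g>0$, then \eqref{RD},
\eqref{stat} and \eqref{TJ} give $U_1'=T_J'<0$. So $U_2'\le0$ by Lemma 1(iii), and parts
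(i) and (ii) of the lemma give
\[
U_2''+\delta U_2'\le U_2'(U_2'+\delta U_2)/U_2\le0 .
\]
The third term is negative by \eqref{TJ}. Thus \eqref{key} is negative, which contradicts
\eqref{NP}.

\pt{Part 4: proof of (b) when $\kappa>c$ and $g>0$}
With a dot denoting $d/du$, define
\[
L_N(u)=\int_0^\infty r^{N-1}e^{-r^2/2}\cosh(ru)\,dr,\qquad \Lambda_N=\dot L_N/L_N .
\]

\begin{lemma}
Let $N\ge1$.
\begin{enumerate}
\item[(i)] $\Lambda_N$ is odd and increasing, and $\Lambda_N(u)/u$ is nonincreasing for
$u>0$.
\item[(ii)] For $u,v>0$,
$\ \dot L_N(u+v)+\dot L_N(u-v)>\Lambda_N(u)\{L_N(u+v)+L_N(u-v)\}$.
\item[(iii)] For each $u_0>0$ there are numbers $\epsilon_j>0$ and $a_j\ge0$, not
depending on $N$, such that $\sum_j a_j<\infty$ and
$\Lambda_N(u_0)=\sum_ja_jN\epsilon_j/(N+\epsilon_j)$.
\end{enumerate}
\end{lemma}

Put $c_2=c_1/\sqrt{1+k}$. On the support of $\mu^{(i)}$ we have $R^2=(1+k)V$, so that there
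\[
\cI=\{|x-\kappa y|\le c_2\sqrt{1-x^2}\},\qquad \cJ=\{|x|\le x_0\}.
\]
Define
\[
y_0=\kappa^{-1}\max\Big\{0,\ x_0-c_2\sqrt{1-x_0^2}\Big\},\qquad u_0=\delta x_0+gy_0,
\qquad \vartheta=x_0u_0/\delta .
\]
None of these depends on $i$. Since $y_0\le x_0/\kappa$ and $\kappa>c$,
\[
0<\vartheta\le x_0^2(1+\kappa^{-2})<x_0^2(1+c^{-2})=1 .
\]
Let $\xi_i=x_0\Lambda_{N_i}(u_0)$. We claim that, for every $i$,
\begin{equation}\label{claim}
\mu^{(i)}[(Z-\xi_i)\chi]+\omega^{(i)}[Z/x_0^2-\xi_i]>0 .
\end{equation}

To prove this, fix $i$ and omit it and $N$ from the subscripts. For $x,y>0$ put
\begin{gather*}
u_\pm=\delta x\pm gy,\qquad \chi_\pm=\chi(x,\pm y),\qquad
h_\pm=x\dot L(u_\pm)-\xi L(u_\pm),\\
S(x,y)=\dot L(u_+)+\dot L(u_-).
\end{gather*}
Let $\cI_\pm$ be the condition that $(x,\pm y)\in\cI$, and note that $\cI_-$ implies
$\cI_+$. In \eqref{polar}, integrate over $r$ and combine the four points $(\pm x,\pm y)$.
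Up to a positive factor, the left-hand side of \eqref{claim} is
\begin{equation}\label{folded}
\iint(h_+\chi_++h_-\chi_-)\,w^{N/2-1}M\,dx\,dy
+\int\big[S-x_0\xi\{L(u_+)+L(u_-)\}\big]w^{N/2-1}A\,dy .
\end{equation}
Both integrals are over the part of the unit disc with $x,y>0$, and the second is along
$x=x_0$.

\smallskip\noindent\emph{The second integral.} Since $\delta x_0\le u_0$, Lemma 2(i) gives
$\Lambda(\delta x_0)\ge\delta x_0\Lambda(u_0)/u_0=x_0\xi/\vartheta$. By Lemma 2(ii), the
second integral in \eqref{folded} is therefore strictly greater than
\begin{equation}\label{gain}
(1-\vartheta)\int S(x_0,y)\,w(x_0,y)^{N/2-1}A(x_0,y)\,dy .
\end{equation}

\noindent\emph{The sign of the first integrand.} Suppose that $x>x_0$. Then $\chi_\pm$ is
the indicator of $\cI_\pm$. If $\cI_+$ holds, then
$\kappa y\ge x-c_2\sqrt{1-x^2}$, so $y>y_0$. Hence $u_+>u_0$ and $h_+\ge0$. If $\cI_-$ also
holds, then $x_0<c_2\sqrt{1-x_0^2}$, so $y_0=0$ and $\xi=x_0\Lambda(\delta x_0)$. In that
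case $h_++h_-\ge0$ by Lemma 2(ii). So the first integrand is nonnegative for $x>x_0$.

Suppose that $x<x_0$. Then $-\chi_\pm$ is the indicator that $\cI_\pm$ fails. We have
$h_-\le0$ because $u_-\le u_0$. Likewise $h_+\le0$ if $u_+\le u_0$. If $u_+>u_0$, then
$y>y_0$, and so
\[
x-\kappa y<x_0-\kappa y_0\le c_2\sqrt{1-x_0^2}\le c_2\sqrt{1-x^2}.
\]
It follows that the first integrand can be negative only on
\[
\Omega=\big\{0<x<x_0,\ \ \kappa y-x>c_2\sqrt{1-x^2},\ \ u_+>u_0,\ \ w>0\big\},
\]
where $\chi_+=\chi_-=-1$.

On $\Omega$ we have $x/\kappa<y$, and so
$xu_+=\delta(x^2+xy/\kappa)\le\delta(x^2+y^2)\le\delta$. By Lemma 2(i),
\[
x\Lambda(u_-)\le x\Lambda(u_+)\le xu_+\Lambda(u_0)/u_0\le\xi/\vartheta .
\]
Thus $h_++h_-\le(1-\vartheta)xS$ on $\Omega$, and the first integral in \eqref{folded} is
at least
\begin{equation}\label{loss}
-(1-\vartheta)\iint_\Omega S(x,y)\,w^{N/2-1}\,xM\,dx\,dy .
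\end{equation}

\noindent\emph{Comparison of \eqref{loss} with \eqref{gain}.} Move a point
$(x,y)\in\Omega$ along the line on which $u_+$ is constant, until it reaches
$(x_0,\tilde y)$, where $\tilde y=y-\kappa(x_0-x)$. Since $u_+>u_0$, we have
$\tilde y>y_0$. The move increases $u_-$, so $S(x,y)\le S(x_0,\tilde y)$. Also
\[
x-\kappa y\le x_0-\kappa\tilde y\le c_2\sqrt{1-x_0^2}<\kappa y-x .
\]
Now $(1+\kappa^2)(x^2+y^2)=(x-\kappa y)^2+(\kappa x+y)^2$, and $\kappa x+y$ is unchanged by
the move. Therefore $w(x,y)\le w(x_0,\tilde y)$.

Along this line $dy=-\kappa\,dx$, and differentiation of $\eta_0$ gives
\[
\frac{dA}{dx}=M\,\frac{y\{\kappa(1-x^2)-xy\}}{w}
=M\Big\{x+\frac{(1-x^2)(\kappa y-x)}{w}\Big\}.
\]
For $0<x\le x_0$ in the disc we have $xy\le x\sqrt{1-x^2}\le c(1-x^2)$. So the first form
shows that $dA/dx\ge0$ there. The second form shows that $dA/dx\ge xM$ on $\Omega$. Hence
the integral of $xM\,dx$ over the part of the line in $\Omega$ is at most
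$A(x_0,\tilde y)$. The map $(x,y)\mapsto(x,\tilde y)$ has Jacobian 1, and $N\ge2$. So the
absolute value of \eqref{loss} is at most \eqref{gain}. This proves \eqref{claim}.

\smallskip\noindent\emph{The contradiction.} By \eqref{RD}, \eqref{TJ} and \eqref{stat},
\[
0=B'-(T_J^+)'=\nu[Z]+\omega[Z]/c^2=\mu_1[Z\chi]+\omega[Z]/x_0^2 .
\]
Multiplying \eqref{claim} by $p_i(\lambda)$ and summing therefore gives
\begin{equation}\label{neg}
\sum_ip_i(\lambda)\,\xi_iB_i<0 .
\end{equation}

Keep $\delta$ and $g$ fixed, and regard $D$ and $B$ as functions of $\lambda$. For
$\epsilon>0$ let $q(v)=v^{(N_0+\epsilon)/2-1}e^{-\lambda(1-v)/2}$. This function is
increasing on $[0,1]$, with $q(0)=0$. We have
\[
\frac1{N_i+\epsilon}=\frac12\int_0^1v^{(N_i+\epsilon)/2-1}dv,\qquad
B(v\lambda)=\frac2\lambda\,\frac{d}{dv}\{D(\lambda)-D(v\lambda)\}.
\]
Hence
\[
\sum_i\frac{p_i(\lambda)B_i}{N_i+\epsilon}=\frac12\int_0^1q(v)B(v\lambda)\,dv
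=-\frac1\lambda\int_0^1\{D(\lambda)-D(v\lambda)\}\,dq(v)\le0,
\]
because the maximum is global. Since
$N\epsilon/(N+\epsilon)=\epsilon-\epsilon^2/(N+\epsilon)$ and $B=0$, it follows that
\[
\sum_ip_i(\lambda)B_i\,\frac{N_i\epsilon}{N_i+\epsilon}\ge0\qquad\text{for all }
\epsilon>0 .
\]
Lemma 2(iii) now gives $\sum_ip_i(\lambda)\xi_iB_i\ge0$. The double series converges
absolutely because $N\epsilon/(N+\epsilon)\le N$. This contradicts \eqref{neg}, and (b) is
proved for $\rho>0$.

\pt{Part 5: strict monotonicity in $\rho$}
Let $\partial_\rho$ denote differentiation within the regression model, with $g$ and
$\lambda$ held fixed. In the model,
\[
P_I=P\big(|\rho(H-g)+\sqrt{1-\rho^2}\,Z_0|\le t(m)W\ \big|\ H,W\big).
\]
Differentiation gives $\rho\,\partial_\rho P_I=(H-g)\partial_HP_I-\partial_H^2P_I$, which
is a form of the identity of Plackett (1954). Integrating by parts in $H$ and then
differentiating \eqref{TI} with respect to $\delta$, we obtain
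\[
\rho\,\partial_\rho T_I=E\{\partial_HP_I\,\partial_HF_0(kV-H^2)\}
=-\kappa(\kappa U_1'-gU_1)'=\delta U_1'-\kappa^2U_1''.
\]
Also $\rho\,\partial_\rho T_J=(1+\kappa^2)\delta T_J'$, because
$\rho\,d\kappa/d\rho=\kappa(1+\kappa^2)$. Therefore
\begin{align}
\rho\,\partial_\rho D&=\{\delta U_1'-\kappa^2U_1''\}-(1+\kappa^2)\delta T_J'\label{r1}\\
&=(1+\kappa^2)\delta(U_1-T_J)'-\kappa^2(U_1''+\delta U_1').\label{r2}
\end{align}

Consider a maximizer of $D$ with $g\ge0$. There $(\partial_g+\kappa\partial_\delta)D=0$ and
$\partial_\lambda D\le0$. So \eqref{RD} gives $\kappa(U_1-T_J)'=gB\ge0$. We show that
$\partial_\rho D>0$ at this point.

If $g=0$, this follows from \eqref{r1} and Lemma 1(ii). If $g>0$ and $U_1'<0$, then Lemma 1
gives
\[
U_1''+\delta U_1'\le U_1'(U_1'+\delta U_1)/U_1<0,
\]
so \eqref{r2} is positive. Finally, suppose that $g>0$ and $U_1'\ge0$. By \eqref{TI} and
Lemma 1(i), $\kappa U_1'\le gU_1$. Hence
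\[
\kappa^2U_1''\le\kappa^2(U_1')^2/U_1\le\delta U_1',
\]
and \eqref{r1} is positive because $T_J'<0$.

It follows that, for every $\rho\in(0,1)$, the function $\MCP$ is strictly smaller than
$\MCP(\rho)$ immediately to the right of $\rho$. On any interval
$[\rho_1,\rho_2]\subset(0,1)$, this continuous function can therefore attain its minimum
only at $\rho_2$. So it is strictly decreasing on $(0,1)$, and by continuity on $[0,1)$.

\pt{Part 6: the two ends of the range}
Let $\rho=0$, so that $\delta=0$. The variables
\[
S=\frac{Z^2}{Z^2+V},\qquad \tilde F=\frac{H^2+Q}{Z^2+V}
\]
are independent. The distribution function $\Gamma$ of $S$ does not depend on $\gamma$, and
\[
\cA=\{S\le1-\tilde F/k\},\qquad \cI=\{S\le s_0\},\qquad
\cJ=\{S\le x_0^2(1+\tilde F)\},
\]
where $s_0=c_1^2/(1+c_1^2)$. Thus $D=E\,d(\tilde F)$, where
\[
d(f)=\Gamma(\min\{1-f/k,\,s_0\})-\Gamma(\min\{1-f/k,\,x_0^2(1+f)\}).
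\]
The positive part of $d$ equals the positive part of
$\Gamma(\min\{1-f/k,s_0\})-\Gamma(x_0^2(1+f))$, and so it is nonincreasing. Let $D_0>0$ be
the value of $D$ at $\gamma=0$. Then $d-D_0$ is nonnegative to the left of some point and
nonpositive to its right, and it has mean zero when $\gamma=0$. The variable $\tilde F$ is a
multiple of a noncentral F variable, so its likelihood ratio with respect to $\gamma=0$ is
nondecreasing. Therefore $D\le D_0$ for all $\gamma$. The minimum coverage is thus attained
at $\gamma=0$, where it equals $P_0$.

For $\rho>0$, $T_I$ is nonincreasing in $\lambda$ because $U_1\ge0$. It is nonincreasing in
$|g|$ by \eqref{TI} and Lemma 1(i). Hence $D$ is at most the value of $T_I$ at $\gamma=0$.
As $\rho\uparrow1$ this value tends to
\[
P(|Z_1|\le t(m)W,\ \mathcal E^c)=1-\alpha-P_1 .
\]
Conversely, take $\lambda=0$ and $g=\kappa^{-1/2}$. Then $g\to0$ and $\delta\to\infty$, so
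$T_I$ has the same limit and $T_J\to0$. Thus $\MCP(\rho)\to P_1$. This completes the proof
of Theorem 1.\hfill$\Box$

\section*{Appendix B: Proofs of Lemmas 1 and 2}

\noindent{\bf Proof of Lemma 1(i).} Note that $U_j'+\delta U_j=\mu_j[Z\one_{\cI}]$. Under
$\mu_j$, the density of $(Z,H,V)$ at $(z,h,v)$ is $e^{\delta z+gh}$ times a function that
is even in $z$ and in $h$. For $z,h>0$, let $\one_\pm$ indicate that $(z,\pm h,v)\in\cI$.
Then $\one_+\ge\one_-$. Combining the four points $(\pm z,\pm h)$, the integrands of
$\mu_j[Z\one_{\cI}]$ and $\mu_0[H\one_{\cI}]$ become nonnegative multiples of
\[
\one_+\sinh(\delta z+gh)+\one_-\sinh(\delta z-gh)\quad\text{and}\quad
\one_+\sinh(\delta z+gh)+\one_-\sinh(gh-\delta z).
\]
Both are nonnegative, and both are positive when $g>0$ and $\one_+=1$.

\medskip\noindent{\bf Proof of Lemma 1(ii).} Write a $\chi^2_{s-1+2j}(\lambda)$ variable as
the square of a $N(\sqrt\lambda,1)$ variable plus an independent $\chi^2_{s-2+2j}$ variable.
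Let $v$ denote the value of $\sqrt V$. Then $U_j=\int\phi(z-\delta)k_j(z)\,dz$, where
\[
k_j(z)=K\iiint v^{m-1}(kv^2-h^2-h_2^2)^{(s+2j-4)/2}
e^{gh+\sqrt\lambda\,h_2-(1+k)v^2/2}\,dh\,dh_2\,dv .
\]
The integral is over the set where $(h^2+h_2^2)^{1/2}<\sqrt k\,v$ and
$|z-\kappa h|\le c_1v$. This set is convex in $(z,h,h_2,v)$, the function
$(kv^2-h^2-h_2^2)^{1/2}$ is concave on it, and $s+2j-4\ge0$. By Pr\'ekopa's theorem, $k_j$
is log-concave, and hence $U_j$ is log-concave in $\delta$. This is the first assertion.

If $g=0$, then $k_j$ is even, log-concave and not constant. So it is nonincreasing in $|z|$,
and $U_j''=\mathrm{Cov}(Z_0^2,k_j(Z_0))<0$ at $\delta=0$.

\medskip\noindent{\bf Proof of Lemma 1(iii).} For $q\ge0$ define the continuous function
\[
\Pi(q)=E\Big[\one\{H^2\le kV-q\}\Big\{\phi\big(c_1\sqrt V+\kappa(H-g)\big)
-\phi\big(c_1\sqrt V-\kappa(H-g)\big)\Big\}\Big].
\]
At $\delta=\kappa g$ the expression in braces is $-P_I'$. By \eqref{f},
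\[
U_j'=-\int_0^\infty\Pi\,(f_{j-1}-f_j)\,dq=-2\int_0^\infty\Pi\,df_j\qquad(j=1,2).
\]

We show that $\Pi$ is unimodal. Put $\zeta=\kappa c_1/(1+\kappa^2)$ and $k'=k-\zeta^2$ (here
the prime is only a label). In the two terms of $\Pi$, complete the square in $H$ and
substitute $u=H+\zeta\sqrt V$ and $u=H-\zeta\sqrt V$, respectively. For some $K_1,K_2>0$ the
result is
\[
K\int_0^\infty\!\!\int_{-\infty}^\infty v^{m-1}e^{-K_1v^2-K_2(u-g)^2}
\big[\one\{(u-\zeta v)^2\le kv^2-q\}-\one\{(u+\zeta v)^2\le kv^2-q\}\big]du\,dv .
\]
The difference of indicators is odd in $u$. Combining $u$ with $-u$ gives
\[
\Pi(q)=K\int_0^\infty\!\!\int_0^\infty v^{m-1}e^{-K_1v^2-K_2u^2}\sinh(2K_2gu)\,
\one\big\{|k'v^2-q-u^2|\le2\zeta uv\big\}\,du\,dv .
\]

Suppose that $m\ge2$, and use $u^2$ and $v^2$ as the variables of integration. The set in
the indicator is convex in $(q,u^2,v^2)$, because $uv$ is a concave function of
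$(u^2,v^2)$. The factor $(v^2)^{m/2-1}$ is log-concave in $v^2$. The factor
$\sinh(2K_2gu)/u$ is log-concave in $u^2$, because
$\sinh(z)/z=\prod_{l\ge1}\{1+z^2/(\pi l)^2\}$. So $\Pi$ is log-concave, by Pr\'ekopa's
theorem.

Suppose that $m=1$. If $k'\le0$, the set in the indicator shrinks as $q$ increases. If
$k'>0$, then for each $u$ it is an interval of positive values of $v$, with length
$2\zeta u/k'$ and midpoint $\{\zeta^2u^2+k'(q+u^2)\}^{1/2}/k'$. This interval moves to the
right as $q$ increases, and $e^{-K_1v^2}$ is decreasing. In either case $\Pi$ is
nonincreasing.

Thus there is a $q_0\ge0$ such that $\Pi$ is nondecreasing on $[0,q_0]$ and nonincreasing
on $[q_0,\infty)$, and $U_j'=2\int f_j\,d\Pi$. The Poisson mixture representation gives
\[
\frac{f_2(q)}{f_1(q)}=\frac2\lambda\,\frac{\sum_ii\,d_iq^i}{\sum_id_iq^i},
\]
where $d_i>0$. This ratio is a multiple of the mean of a power series distribution, so it
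is increasing in $q$. Let $r_0\ge0$ be its value at $q_0$. Then
$\int(f_2-r_0f_1)\,d\Pi\le0$, and so $U_2'\le r_0U_1'\le0$.\hfill$\Box$

\medskip\noindent{\bf Proof of Lemma 2.} We omit the subscript $N$. Integration by parts
gives $\ddot L=NL+u\dot L$.

(i) The function $L$ is even and log-convex, so $\Lambda$ is odd and increasing. Write
$L(u)=\sum_jd_ju^{2j}$, where $d_j>0$. The differential equation gives
\[
\frac{\dot L(u)}{u}=\sum_j\frac{N+2j}{2j+1}\,d_ju^{2j}.
\]
So $\Lambda(u)/u$ is the mean of the nonincreasing sequence $(N+2j)/(2j+1)$ under weights
proportional to $d_ju^{2j}$. By Chebyshev's inequality this mean is nonincreasing for $u>0$.

(ii) The ratio $\{\dot L(u+v)+\dot L(u-v)\}/\{L(u+v)+L(u-v)\}$ is the mean of $r\tanh(ru)$
under the density proportional to $r^{N-1}e^{-r^2/2}\cosh(ru)\cosh(rv)$. At $v=0$ this mean
is $\Lambda(u)$. Both $r\tanh(ru)$ and $\cosh(rv)$ are strictly increasing in $r$, so
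Chebyshev's inequality gives the result.

(iii) This is the classical eigenfunction expansion of a Weyl--Titchmarsh function. Let
$\varpi(u)=e^{-u^2/2}$, and let $\langle\cdot,\cdot\rangle$ be the inner product on
$[0,u_0]$ with weight $\varpi$. The regular Sturm--Liouville problem
\[
-\frac{d}{du}(\varpi\dot e)=\epsilon\,\varpi e,\qquad \dot e(0)=0,\qquad e(u_0)=0
\]
has a complete orthonormal system of eigenfunctions $e_j$ (Coddington and Levinson, 1955,
Chapter 7). The eigenvalues are $\epsilon_j=\langle\dot e_j,\dot e_j\rangle>0$.

The function $f=L/L(u_0)$ satisfies $\frac{d}{du}(\varpi\dot f)=N\varpi f$, and $1-f$
satisfies the boundary conditions. Hence
$\epsilon_j\langle1-f,e_j\rangle=N\langle f,e_j\rangle$, that is,
$\langle f,e_j\rangle=\epsilon_j\langle1,e_j\rangle/(N+\epsilon_j)$. Integrating the
equation for $f$ and using Parseval's identity, we obtain
\[
\varpi(u_0)\Lambda(u_0)=N\langle f,1\rangle
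=\sum_j\frac{N\epsilon_j}{N+\epsilon_j}\,\langle1,e_j\rangle^2 .
\]
Take $a_j=\langle1,e_j\rangle^2/\varpi(u_0)$.\hfill$\Box$

\section*{References}

\rf Coddington, E.A., Levinson, N.: Theory of Ordinary Differential Equations.
McGraw-Hill, New York (1955)

\rf Kabaila, P., Farchione, D.: The coverage probability of confidence intervals in
regression after a preliminary F test. arXiv:1003.2439 (2010)

\rf Kabaila, P., Farchione, D.: The minimum coverage probability of confidence intervals in
regression after a preliminary F test. Journal of Statistical Planning and Inference 142,
956--964 (2012)

\rf Kabaila, P., Giri, K.: Upper bounds on the minimum coverage probability of confidence
intervals in regression after model selection. Australian \& New Zealand Journal of
Statistics 51, 271--288 (2009)

\rf Kabaila, P., Kuveke, R.E.H.: The large sample coverage probability of confidence
intervals in general regression models after a preliminary hypothesis test.
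arXiv:1709.08293 (2017)

\rf Kabaila, P., Leeb, H.: On the large-sample minimal coverage probability of confidence
intervals after model selection. Journal of the American Statistical Association 101,
619--629 (2006)

\rf Plackett, R.L.: A reduction formula for normal multivariate integrals. Biometrika 41,
351--360 (1954)

\rf Pr\'ekopa, A.: On logarithmic concave measures and functions. Acta Scientiarum
Mathematicarum (Szeged) 34, 335--343 (1973)

\end{document}
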